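# Which Tuples Survive Every Repair? A Classification for Functional and Unary Inclusion Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

A database that violates its functional dependencies (FDs) and inclusion dependencies (INDs) can be repaired by deleting a minimal set of tuples. Deciding whether a tuple survives every such repair is the problem of consistent answers to atomic queries. Chomicki and Marcinkowski showed that it is tractable for some sets of constraints, co-NP-hard for others, and $\Pi^p_2$-complete in general. We determine its data complexity for every relation and every set consisting of FDs with nonempty left-hand sides and unary INDs, cyclic or not. There are four cases: first-order definable, in PTIME and NL-hard, co-NP-complete, and $\Pi^p_2$-complete. The case can be read off the constraints in polynomial time. The tractable side includes new cases in which keys and INDs interact, and which are solved by matching and network flow.

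## 1 Introduction

Deleting a tuple to resolve a key violation is rarely the end of the matter. Other tuples may refer to it and have to be deleted too. Their removal may settle further violations, so that tuples given up earlier can be kept after all. Whoever restores integrity in this way would like to know which data will remain, whatever choices are made.

Chomicki and Marcinkowski [5] studied this question for *repairs*, the maximal consistent subsets of a database. Call a tuple *safe* if it belongs to every repair. The safe tuples are the consistent answers [2] to atomic queries. They are also the data on which all queries are evaluated under the intersection semantics [15].

By [5], safety is tractable for FDs alone, for INDs alone, and for foreign keys with one key per relation. It is co-NP-hard for a certain set of keys and acyclic foreign keys, and $\Pi^p_2$-complete for a certain FD and IND. The authors knew of no further tractable combinations. They also observed that restricting INDs to be unary does not help, since their hard examples need no others.

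These results, and later ones [1, 3, 17, 18], give the worst case over a class of constraints. They do not say what happens for a given schema. Individual problems have been classified for primary keys without INDs [13] and for unary INDs without FDs [11]. To our knowledge, no classification separates the tractable from the intractable consistent-answer problems when both kinds of constraint are present.

We give such a classification for atomic queries. It allows arbitrary FDs with nonempty left-hand sides and arbitrary unary INDs, and so covers every hard example that combines FDs and INDs in [5]. For these constraints we prove the following.

- For each relation, safety is first-order definable, in PTIME and NL-hard, co-NP-complete, or $\Pi^p_2$-complete. An explicit criterion tells which.
- A single algorithm solves all the PTIME cases. It propagates a set of values along a path of INDs and then solves a matching or flow problem.
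- Either consistent answers to all first-order queries are in co-NP, or they are $\Pi^p_2$-complete for some ground atom.

The boundaries run through very ordinary schemas. In a table $\mathit{Emp}(\mathit{Id},\mathit{Email},\mathit{Boss})$ with key $\mathit{Id}$ and foreign key $\mathit{Boss}\subseteq\mathit{Id}$, safety is in PTIME. Declaring $\mathit{Boss}$ unique makes it co-NP-complete. Declaring $\mathit{Email}$ unique instead makes it $\Pi^p_2$-complete.

Section 2 gives the definitions and states the classification. Section 3 treats a problem about the FDs of one relation. Section 4 adds the INDs and proves the classification. Section 5 discusses related work, and Section 6 concludes.

## 2 Basic Notions

### 2.1 Integrity constraints

We fix a schema in which different relations have different columns. All columns range over one infinite domain. An *instance* is a finite set of tuples, each belonging to one relation. We write $t[C]$ for the value of a tuple $t$ in column $C$, and $s[C]$ for the set of such values in an instance $s$.

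Throughout, $IC=F\cup I$. Here $F$ is a finite set of FDs $X\to Y$ with $X\neq\emptyset$, and $I$ is a finite set of unary INDs $C\subseteq D$. Such an IND holds in $s$ if $s[C]\subseteq s[D]$. Its two columns may belong to the same relation.

For a set $X$ of columns of one relation, $X^+$ is its closure under $F$, and $X$ is *closed* if $X^+=X$. The empty set is closed. Two tuples of a relation *conflict* if the set of columns on which they agree is not closed. An instance satisfies $F$ exactly when it is conflict-free. A set conflicts with a tuple, or with another set, if one of its members does.

### 2.2 Repairs and the computational problem

A *repair* of $r$ is a maximal subset of $r$ that satisfies $IC$. For fixed $IC$ and a fixed relation $R_0$, we study
$$\mathrm{Safe}(IC,R_0)=\{(r,f): f\text{ is an }R_0\text{-tuple that belongs to every repair of }r\}.$$
This problem is in $\Pi^p_2$, since repair checking is in co-NP.

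Every instance has a largest subset satisfying $I$. It is obtained in polynomial time by cascading deletions. We call this *cleaning*; it does not change the repairs.

The *relation graph* has an edge from the relation of $C$ to the relation of $D$ for each IND $C\subseteq D$. Its strongly connected components are called *components*. The repairs of the part of $r$ reachable from $R_0$ are exactly the restrictions of the repairs of $r$, because enlarging that part violates no IND that enters it. **We therefore discard all relations that are not reachable from $R_0$.**

### 2.3 The demand graph

Let $\mathrm{Up}(C)$ be the set of columns $D\ne C$ that can be reached from $C$ by a chain of INDs. Then
$$D\in \mathrm{Up}(C)\quad\Longrightarrow\quad \mathrm{Up}(D)\subseteq \mathrm{Up}(C)\cup\{C\}.\tag{1}$$

**Definition 1.** The *demand graph* has the columns as vertices. It has an arc $D\xrightarrow{C}D'$ whenever $C\neq D$ is a column of the relation of $D$ and $D'\in\mathrm{Up}(C)$. We call $C$ the *exit* of the arc. Arcs with different exits are different, and loops count as cycles.

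The arc says that a tuple kept to provide a value in $D$ needs its own $C$-value to be provided in $D'$.

**Definition 2.** A column $D$ is *contested* if some non-closed set of columns of its relation omits $D$. It is *active* if a path of length $\ge0$ leads from it to a contested column. An arc is active if its head is, and a cycle is active if its columns are. We write $\mathrm{Act}(C)$ for the set of active columns in $\mathrm{Up}(C)$. A column is *relevant* if it is active and is reachable, by a path of length $\ge 0$, from $\mathrm{Act}(C)$ for some column $C$ of $R_0$.

Tuples that differ in an uncontested column never conflict.

For a closed set $Z$, let $\mathcal M(Z)$ be the family of minimal non-closed supersets of $Z$. A superset of $Z$ that includes no member of $\mathcal M(Z)$ is closed.

**Definition 3.** The *type* of a column $D$ is found as follows, starting from $Z=\emptyset$.

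- **(a)** If no member of $\mathcal M(Z)$ omits $D$, the type is *simple*.
- **(b)** If $\mathcal M(Z)=\{X\}$ and $D\notin X$, replace $Z$ by $X^+$ and repeat.
- **(c)** If $\mathcal M(Z)=\{X,X'\}$, where $D\in X'\setminus X$, $X\subseteq X'^+$, and every non-closed superset of $X^+$ contains $D$, the type is *matching*.
- **(d)** Otherwise the type is *hard*.

**Definition 4.** *Pipes* are defined inductively. A column $E$ is a pipe if exactly one minimal non-closed set $Z_E$ omits $E$, we have $E\in Z_E^+$, and one of the following holds:

- no active arc leaves $E$;
- exactly one active arc $E\xrightarrow{C}E'$ leaves $E$, $Z_E=\{C\}$, and $E'$ is a pipe.

**Definition 5.** A column $D$ is *tame* if it satisfies all of the following.

- **(T1)** At most one active arc leaves $D$.
- **(T2)** The type of $D$ is not hard.
- **(T3)** If $D$ is contested and an active arc with exit $C$ leaves $D$, then $C$ is uncontested and $\mathrm{Act}(D)=\emptyset$.
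- **(T4)** If $D$ is contested, no active arc leaves $D$, and $\mathrm{Act}(D)\neq\emptyset$, then $\{D\}$ is not closed and $\mathrm{Act}(D)$ consists of a single pipe.

**Definition 6.** A cycle $D_0\xrightarrow{C_0}D_1\to\cdots\to D_0$ is a *knot* if one of the following holds.

- **(K1)** Some non-closed set of columns of the relation of $D_0$ omits both $D_0$ and $C_0$.
- **(K2)** Some path leaves $D_0$ by an arc other than $D_0\xrightarrow{C_0}D_1$ and ends at a contested column in the same component.

### 2.4 The classification

**Theorem 1.** *Let $IC$ consist of FDs with nonempty left-hand sides and unary INDs, restricted to the relations reachable from $R_0$.*

1. *If there is a knot, then $\mathrm{Safe}(IC,R_0)$ is $\Pi^p_2$-complete.*
2. *If there is no knot, but some cycle passes through a contested column or some relevant column is not tame, then it is co-NP-complete.*
3. *Otherwise it is in PTIME. In this case it is first-order definable if the demand graph is acyclic and no relevant column has matching type. If either condition fails, it is NL-hard under constant-depth reductions, and hence not first-order definable.*

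*The lower bounds hold for a fixed tuple $f$. The case that applies can be determined in time polynomial in the size of the schema and of $IC$.*

### 2.5 Examples

**Example 1.** For the table $\mathit{Emp}$ of the introduction, the only cycle is the loop $\mathit{Id}\xrightarrow{\mathit{Boss}}\mathit{Id}$. With the key $\mathit{Id}$ alone, no column is relevant, so safety is in PTIME and NL-hard. The key $\mathit{Boss}$ makes $\mathit{Id}$ contested but creates no knot. The key $\mathit{Email}$ creates a knot by (K1).

**Example 2.** An example in [5] has a relation $\mathit{Employee}(\mathit{SSN},\mathit{Name})$, in which both columns are keys, and a unary relation $\mathit{Manager}$ included in $\mathit{SSN}$. The column $\mathit{SSN}$ is tame and has matching type. Safety of managers is thus in PTIME but not first-order definable.

Now add $\mathit{Badge}(\mathit{Holder},\mathit{Card})$ with key $\mathit{Card}$ and the IND $\mathit{SSN}\subseteq\mathit{Holder}$. The problem stays in PTIME, since $\mathit{Holder}$ is a pipe. If we then *drop* the FD $\mathit{SSN}\to\mathit{Name}$, condition (T4) fails and the problem becomes co-NP-complete.

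## 3 Functional dependencies

One way to keep a value out of a column $D$ is to keep tuples that conflict with all the tuples carrying it. This leads to the *domination problem for $D$*.

Its input is a set of tuples of the relation of $D$, divided into *live* and *dead* ones. No live tuple has the same $D$-value as a dead one. A *solution* is a conflict-free set of dead tuples that conflicts with every live tuple.

### 3.1 Positive results

**Proposition 1.** *The existence of a solution is first-order definable if $D$ has simple type, and is in PTIME if $D$ has matching type.*

*Proof.* We follow Definition 3, assuming that all input tuples agree on $Z$. In case (a), no live tuple conflicts with a dead one. So a solution exists iff there is no live tuple.

In cases (b) and (c), group the tuples by their $X$-values. The members of a conflict-free set within one group share their $X^+$-value. They conflict with all tuples of the group that have another $X^+$-value.

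In case (b), tuples in different groups never conflict. A group with live tuples has a solution iff, for the $X^+$-value $y$ of one of its dead tuples, the tuples with value $y$ have a solution. (If none of these is live, use any one of them.) This recursion has bounded depth and uses only first-order quantification.

In case (c), a live and a dead tuple conflict iff they agree on $X$ but not on $X^+$. Tuples in different groups conflict iff they agree on $X'$, because $X\subseteq X'^+$. Call a dead tuple *useful* if its $X^+$-value differs from those of all live tuples in its group. A solution exists iff one can choose a useful tuple in each group with live tuples, so that the chosen $X'$-values are distinct. This is bipartite matching. ∎

### 3.2 Lower bounds

Two conventions hold in all our reductions. Entries that are not specified are new values, each used once. Values in different columns are different unless stated otherwise.

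By a *formula* we mean an instance of MONOTONE 3-SAT [10]. Each clause has two or three distinct variables, all positive or all negative. After removing pure literals, we may assume that each variable occurs with both signs. An *occurrence* is a pair consisting of a clause and one of its literals.

**Proposition 2.** *The domination problem for $D$ is NP-hard if $D$ has hard type. It is NL-hard under constant-depth reductions if $D$ has matching type.*

*Proof.* Let $Z$ be the set at which Definition 3 stops, and let $X\in\mathcal M(Z)$ omit $D$. All our tuples agree on $Z$. For hard type, one of four cases applies.

*Case 1: another member $X'$ omits $D$.* Represent an edge of a bipartite graph by a tuple that is constant on $X\cap X'$, has the left end on $X\setminus X'$, and has the right end on $X'\setminus X$. Two edges conflict iff they share an end.

Given a formula, put its variables and occurrences on the right. On the left put its literals, and $k-1$ helper vertices for each clause of size $k$. Dead edges join each variable to its two literals, and each helper to the occurrences in its clause. Live edges join each occurrence to its literal.

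A matching of dead edges covers at most one literal per variable and misses an occurrence in every clause. If it touches every live edge, the covered literals therefore satisfy the formula. Conversely, given a satisfying assignment, cover the true literals, and cover all occurrences except one true occurrence per clause.

*Case 2: there are three members $X,X',X''$.* Represent a triple $(a,b,d)$ by a tuple as follows. Its entry in column $A$ is the triple with $d$ erased if $A\in X$, with $b$ erased if $A\in X'$, and with $a$ erased if $A\in X''$. Two different triples then agree exactly on the intersection of the sets associated with the coordinates in which they differ. So they conflict iff they differ in exactly one coordinate.

We reduce from completion of partial Latin squares, which is NP-complete [6]. For each empty cell $(a,b)$, take a live triple $(a,b,*)$. Take a dead triple $(a,b,d)$ for each symbol $d$ missing from both row $a$ and column $b$. Live and dead tuples differ in $D$, since $D\notin X$. The solutions are the completions.

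*Case 3: $\mathcal M(Z)=\{X,X'\}$ and $X\not\subseteq X'^+$.* For each occurrence $o$, take a dead tuple with the following entries.

| Columns | Entry |
|---|---|
| $X\cap X'$ | a constant |
| $X'\setminus X$ | the variable of $o$ |
| $(X'^+\setminus X')\cap X$ | the sign of $o$ |
| $X'^+\setminus(X\cup X')$ | the literal of $o$ |
| $X\setminus X'^+$ | the clause of $o$ |

The tuples of one clause agree exactly on $X$. Add one live tuple per clause with these $X$-values. It conflicts with the dead tuples of its clause and with no other dead tuples.

Consider dead tuples of different clauses. They agree exactly on $X'^+$ if their literals are equal, and exactly on $X'$ if their literals are opposite. Otherwise they agree on a proper subset of $X$. So they conflict iff their literals are opposite, and a solution exists iff the formula is satisfiable.

*Case 4: $\mathcal M(Z)=\{X,X'\}$, $D\in X'$, and some non-closed $Y\supseteq X^+$ omits $D$.* For each pair $e$ of opposite occurrences and each $o\in e$, take a dead tuple $u_{o,e}$ with the following entries.

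| Columns | Entry |
|---|---|
| $X\cap X'$ | a constant |
| $X\setminus X'$ | the clause of $o$ |
| $(X^+\setminus X)\cap X'$ | the variable of $o$ |
| $X^+\setminus(X\cup X')$ | $o$ |
| $X'\setminus X^+$ | $e$ |

Add a live tuple $t_{o,e}$ that agrees with $u_{o,e}$ exactly on $Y$.

Two dead tuples agree exactly on $X^+$ if they have the same occurrence, on $X$ if they have different occurrences in one clause, and on $X'$ if they have the same pair. Otherwise they agree on a subset of $X'\setminus\{D\}$ and do not conflict. Intersecting these sets with $Y$ shows which dead tuples conflict with $t_{o,e}$: they are $u_{o,e}$ and the tuples of the other occurrences in its clause.

A solution thus selects one occurrence $o$ per clause and contains all the tuples $u_{o,e}$. Such a set is conflict-free iff no two selected occurrences are opposite.

*Matching type.* Represent the edges of a bipartite graph by dead tuples as in Case 1. For each left vertex, add a live tuple with the corresponding $X$-values. The solutions are the matchings that cover the left side. Their existence is NL-hard under constant-depth reductions [4]. ∎

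## 4 Inclusion dependencies

### 4.1 Viable sets

A *demand* of a tuple $t$ is a pair $(D,t[C])$ with $D\in\mathrm{Act}(C)$. A set $s$ *meets* $(D,a)$ if $a\in s[D]$. It is *viable* if it is conflict-free and meets all demands of its tuples.

Suppose $u$ is taken to meet the demand $(D,t[C])$. By (1), each demand that arises from column $D$ of $u$ is either met by $t$ or is itself a demand of $t$. So demands can be met by *working forward*. We meet all demands of the starting tuples, and then, for a tuple taken for column $D$, only those along the active arcs leaving $D$.

**Lemma 1.** *If $r$ satisfies $I$, its repairs are its maximal viable subsets.*

*Proof.* Consistent sets are viable. So it suffices to enlarge any viable set $s$ that violates an IND $C\subseteq D$. Let $t\in s$ have $t[C]\notin s[D]$. Then $D$ is not active.

Choose $u\in r$ with $u[D]=t[C]$. It does not conflict with $s$, because $D$ is uncontested. No active arc leaves $D$, so by (1) the set $s\cup\{u\}$ is viable. ∎

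**Lemma 2.** *Let $C_0,D_1,C_1,\dots,C_{k-1},D_k$ be columns with $\mathrm{Act}(C_{i-1})=\{D_i\}$ for $1\le i\le k$. Suppose that $D_i$ and $C_i$ are different columns of one relation for $0<i<k$. Let $T_0$ be the relation of $C_0$, and $T_i$ that of $D_i$. Then $\mathrm{Act}(D_i)\subseteq\{C_{i-1}\}$. Moreover, the relations $T_i$ are distinct unless $D_j\xrightarrow{C_i}D_{i+1}$ is an arc for some $i<j$.*

*Proof.* The first claim follows from (1). For the second, choose $i<j$ with $T_i=T_j$ and $j-i$ minimal. If $D_j\neq C_i$, we have the arc.

Otherwise $j>i+1$, and $D_{i+1}\in\mathrm{Act}(D_j)$ gives $D_{i+1}=C_{j-1}$. Thus $T_{i+1}=T_{j-1}$. Also $i+1\ne j-1$, since $C_{j-1}\neq D_{j-1}$. This contradicts minimality. ∎

In particular, the $T_i$ are distinct if there is no active cycle.

### 4.2 Positive results

**Lemma 3.** *If no cycle passes through a contested column and all relevant columns satisfy (T1), then there is no active cycle.*

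*Proof.* We first show that every cycle is reachable from $\mathrm{Up}(A)$ for some column $A$ of $R_0$. This is clear if $R_0$ has a column on the cycle. Otherwise take a shortest sequence $A_0,B_1,A_1,\dots,A_{n-1},B_n$ such that:

- $A_0$ belongs to $R_0$, and $B_{j+1}\in\mathrm{Up}(A_j)$ for all $j$;
- $B_j$ and $A_j$ belong to one relation;
- the relation of $B_n$ has a column $D$ on the cycle.

If some $A_j=B_j$, then (1) would shorten the sequence. So $B_1,\dots,B_n$ is a path. Let $D\xrightarrow{C}D'$ be the arc of the cycle leaving $D$. If $B_n\ne C$, there is an arc from $B_n$ to $D'$. If $B_n=C$, then $D'\in\mathrm{Up}(A_{n-1})$ by (1), as $D'=A_{n-1}$ is excluded by minimality. Either way, $D'$ is reachable.

An active cycle therefore consists of relevant columns. A path from it to a contested column must leave it somewhere, and there (T1) fails. ∎

Assume now that there is no active cycle and that $r$ satisfies $I$. Let $s\subseteq r$ be viable and let $D$ be active. Call $(D,a)$ *open* if there is $t\in r$ such that:

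- $t[D]=a$ and $t$ does not conflict with $s$;
- $(D',t[C])$ is open for every active arc $D\xrightarrow{C}D'$.

Otherwise $s$ *blocks* $(D,a)$. This recursion is well founded. By induction, pairs met by $s$ are open, and blocked pairs stay blocked when $s$ grows.

**Lemma 4.** *Under these assumptions, $f\in r$ is unsafe iff some viable set conflicts with $f$ or blocks a demand of $f$.*

*Proof.* Such a set extends to a repair with the same property, and this repair cannot contain $f$.

Conversely, let $s$ be a repair without $f$. Suppose that it neither conflicts with $f$ nor blocks a demand of $f$. A *witness* is a finite tree labelled by tuples of $r\setminus s$ that do not conflict with $s$. It is built by working forward from its root, with one child for each demand not met by $s$. Since the demands of $f$ are open, a witness exists. Choose one with the fewest nodes, allowing any root.

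The labels together with $s$ meet all their demands. We show that different nodes belong to different relations. Then the labels can be added to $s$, contradicting Lemma 1.

Let a node $u$ meet the demand $(D,t[C])$ of its parent $t$. If $C\notin\mathrm{Act}(D)$, the demands arising from column $D$ of $u$ are met by $s$ or by siblings of $u$. Attaching the subtrees of those siblings to $u$ gives a smaller witness rooted at $u$. So $C$ and $D$ are both active, and each is in the $\mathrm{Up}$-set of the other.

Call columns *equivalent* if they are equal or each is in the $\mathrm{Up}$-set of the other. Form a bipartite multigraph $H$ on the relations and the equivalence classes. Each active column is an edge joining its relation to its class. A cycle of $H$ would give an active cycle of the demand graph, so $H$ is a forest.

In the witness, insert a junction between each node and all its children that arise from one column $C$. Map nodes to their relations, and map this junction to the class of $C$. Map the edge above the junction to $C$, and each edge below it to the column for which the child was taken. Different edges at one vertex have different images. Simple paths thus map to non-backtracking walks, which in a forest have different ends. So the map is injective. ∎

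**Theorem 2.** *If no cycle passes through a contested column and all relevant columns are tame, then $\mathrm{Safe}(IC,R_0)$ is in PTIME. If moreover the demand graph is acyclic and no relevant column has matching type, it is first-order definable.*

*Proof.* Clean $r$, and assume that $f$ remains. By Lemma 3 we may use Lemma 4.

If a tuple belongs to a viable set, working forward shows that it belongs to one of bounded size. So exhaustive search decides whether a viable set conflicts with $f$. It remains to decide whether a given demand $(D_1,v)$ of $f$ can be blocked.

*Propagation.* By (T1), the active arcs from $D_1$ form a path
$$D_1\xrightarrow{C_1}D_2\xrightarrow{C_2}\cdots\xrightarrow{C_{k-1}}D_k,$$
which ends at a contested column. By Lemma 2, its relations $T_1,\dots,T_k$ are distinct, and $\mathrm{Act}(D_i)\subseteq\{C_{i-1}\}$ for $i>1$.

Put $W_1=\{v\}$. Call a $T_i$-tuple live if its $D_i$-value is in $W_i$, and dead otherwise. For $i<k$, let $W_{i+1}$ consist of the values $c$ such that the domination problem for $D_i$, on the tuples with $C_i$-value $c$, has no solution. These sets can be computed by Proposition 1. We claim that $(D_1,v)$ can be blocked iff

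> $(*)$ some viable set conflicts with every live $T_k$-tuple.

Suppose $s$ blocks $(D_1,v)$. We show by induction that it blocks $(D_i,w)$ for all $w\in W_i$. If this holds for $i<k$, then $s$ has no live $T_i$-tuple. By (T3), one of $D_i,C_i$ is uncontested. So a live and a dead tuple conflict only if they have the same $C_i$-value.

For $c\in W_{i+1}$, some live tuple with $C_i$-value $c$ therefore does not conflict with $s$. Hence $(D_{i+1},c)$ is blocked. For $i=k$ we obtain $(*)$.

Conversely, take $s$ as in $(*)$. For $i=k-1,\dots,1$, we turn a viable set blocking all $(D_{i+1},w)$ with $w\in W_{i+1}$ into one blocking all $(D_i,w)$ with $w\in W_i$. If $D_i$ is uncontested, every live $T_i$-tuple has its $C_i$-value in $W_{i+1}$, and nothing needs to change.

If $D_i$ is contested, (T1) and (T3) show that $C_i$ is not active. Thus $\mathrm{Act}(D_{i+1})=\emptyset$, and the demands of tuples in $T_{i+1},\dots,T_k$ stay within these relations. Discard all other tuples from $s$.

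Now consider in turn each $C_i$-value $c$ of a live $T_i$-tuple. If $(D_{i+1},c)$ is currently open, then $c\notin W_{i+1}$. In that case add the tuples of $T_{i+1},\dots,T_k$ that show it to be open, one from each relation. Also add a solution of the domination problem for $c$.

All demands are met, since $\mathrm{Act}(D_i)=\emptyset$. Solutions for different $c$ do not conflict, since $C_i$ is uncontested. At the end, every live $T_i$-tuple conflicts with $s$ or has its demand on $D_{i+1}$ blocked. This proves the claim.

*Deciding $(*)$.* A set as in $(*)$ contains no live $T_k$-tuple. If $\mathrm{Act}(D_k)=\emptyset$, then $T_k$-tuples have no demands, and $(*)$ is a domination problem.

Otherwise (T4) applies. Then $\mathcal M(\emptyset)$ contains both $\{D_k\}$ and a set $X$ omitting $D_k$. By (T2) we are in case (c), with $X'=\{D_k\}$. Let $E_1\to\cdots\to E_n$ be the path of pipes that starts in $\mathrm{Act}(D_k)$. By Lemma 2, its relations differ from each other and from $T_k$.

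Build a layered network. Layer $0$ consists of the $X$-groups that contain live tuples. Each useful tuple in such a group is an edge from the group to its $D_k$-value in layer $1$. Each tuple of the relation of $E_j$ is an edge from its $E_j$-value in layer $j$ to its $Z_{E_j}$-value in layer $j+1$.

Two edges between the same layers with different tails conflict iff they have the same head. Working forward from one useful tuple per group, we see that $(*)$ holds iff all of layer $0$ can be joined to layer $n+1$ by vertex-disjoint paths. This is a maximum-flow problem.

*First-order definability.* If the demand graph is acyclic, a tuple survives cleaning iff one can work forward from it with all columns treated as active. This takes a bounded number of steps, so cleaning is first-order definable. So is the search for sets of bounded size. If no relevant column has matching type, the flow problem does not arise. The sets $W_i$ and condition $(*)$ are then definable by Proposition 1. ∎

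**Theorem 3.** *If there is no knot, consistent answers to every first-order query are in co-NP.*

*Proof.* It suffices to test in polynomial time whether a consistent $s\subseteq r$ is maximal. If $s$ has a consistent proper extension, it has one that adds tuples in a single component. Indeed, among the components that receive new tuples, choose one from which no other is reachable, and keep only its new tuples.

Fix a component. Delete the tuples of $r\setminus s$ that lie outside it or conflict with $s$, and clean the result. All INDs leaving the component are now satisfied through $s$. So we restrict the schema and the instances to the component, and compute activity there. By Lemma 1, we must decide whether $s$ has a viable proper extension.

Consider a simple active cycle with arcs $D_i\xrightarrow{C_i}D_{i+1}$, indexed modulo its length. As (K2) fails, these are the only active arcs leaving the $D_i$. By Lemma 2, the relations $T_i$ of the cycle are distinct.

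A $T_i$-tuple $t$ has the forward demand $(D_{i+1},t[C_i])$, possibly the backward demand $(C_{i-1},t[D_i])$, and no others. If $t\notin s$, regard it as an edge from $(i,t[D_i])$ to $(i+1,t[C_i])$. As (K1) fails, two edges conflict only if they have the same tail or the same head.

Suppose a viable extension contains an edge. Following demands in both directions, we find one of two things:

- a directed cycle;
- a path whose first edge has no backward demand unmet by $s$, and whose last edge has its forward demand met by $s$.

Conversely, any simple cycle, or any simple path of this kind, can be added to $s$. Their existence is a reachability question.

If no simple active cycle yields an extension, no extension adds a tuple to a relation of such a cycle. Working forward from one added tuple then gives an extension of bounded size, if there is any. It can be found by exhaustive search. ∎

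### 4.3 Columns that are not tame

In this subsection we assume that no cycle passes through a contested column. The first lemma lets us ignore the INDs that a reduction does not use.

Let $G$ be a finite set of tuples, and let $f\in G$. A demand $(D,a)$ is *real* if $a\in G[D]$. A subset of $G$ is *$G$-viable* if it is conflict-free and meets its real demands. An *attack* is a $G$-viable set that conflicts with every $G$-viable set containing $f$.

**Lemma 5.** *One can construct an instance $r\supseteq G$ in which $f$ is unsafe iff there is an attack. The construction is a constant-depth reduction.*

*Proof.* Let $0$ be a new value, and add $(0,\dots,0)$ to every relation. While a value $a$ occurs in some column $C$ but not in some $D\in\mathrm{Up}(C)$, add a tuple with $a$ in $D$. Fill its other columns with $0$ if $D$ is uncontested, and with new values if $D$ is contested.

New values arise only at contested columns, and they cause additions only at successors of those columns. As no contested column is on a cycle, each value of $G$ receives one of finitely many fixed patterns of tuples. The result $r$ satisfies $I$.

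A tuple added for $(D,a)$ is the only one with $a$ in $D$. If $D$ is contested, it agrees with no other tuple in any column. It follows that no added tuple has a conflict. Also, no added tuple meets a real demand.

The $G$-part of a viable set is therefore $G$-viable. Conversely, a $G$-viable set becomes viable when we work forward with added tuples.

If a repair omits $f$, its $G$-part is an attack, for otherwise a viable set containing $f$ could be joined to it. Conversely, an attack extends to a repair. The $G$-part of this repair does not conflict with the attack, so it omits $f$. ∎

#### 4.3.1 Gadgets

Given a path $D_0\xrightarrow{C_0}\cdots\to D_m$ and a value $a_0$, a *thread* consists of tuples $p_0,\dots,p_{m-1}$ with $p_i[D_i]=a_i$ and $p_i[C_i]=a_{i+1}$. The values $a_1,\dots,a_m$ are new, and the thread *ends with* $a_m$. If $m=0$, it is empty and ends with $a_0$. In this subsection, the tuples of a thread will conflict with nothing.

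The *exclusion gadget* for values $b_1,\dots,b_n$ at an active column $E'$ is built as follows. Fix a path from $E'$ to a contested column $E$, and a non-closed set $X$ omitting $E$. For each $b_i$, take a thread from $b_i$ along the path, and a tuple that has the end value in $E$. Let these last tuples agree pairwise exactly on $X$. Any one of the demands $(E',b_i)$ can then be met, but no $G$-viable set meets two.

The next gadget also starts at an active column $E'$, with $E$ and $X$ as above. Let $\mathcal H$ be a family of sets of two or three values. For each value $w$ occurring in $\mathcal H$, take a thread from $w$ to $E$. For each $h\in\mathcal H$ containing $w$, take a tuple $t_{h,w}$ with the end value in $E$.

A *branch* of $w$ is its thread together with one tuple $t_{h,w}$. The branches are the minimal ways of meeting $(E',w)$ by working forward. A set *cuts* $w$ if it conflicts with every branch of $w$.

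**Lemma 6.** *These tuples can be completed to a gadget, the clause gadget, such that:*

- *(i) no $G$-viable set cuts all members of some $h\in\mathcal H$;*
- *(ii) if a set $K$ of these values includes no member of $\mathcal H$, some $G$-viable subset of the gadget cuts all members of $K$.*

*Proof.* Suppose first that $\{E\}$ is closed and $\mathrm{Act}(E)=\emptyset$. For each $h$, let the tuples $t_{h,w}$ agree exactly on $X$. These are the only conflicts.

A set that cuts all of $h$ would contain one of these tuples and also conflict with it. This proves (i). For (ii), choose for each $h$ one tuple $t_{h,w}$ with $w\notin K$. The chosen tuples have no real demands.

Otherwise give each $t_{h,w}$ new $X$-values and *companions* $u_{h,w,i}$, for $1\le i<|h|$. These agree with it, and with each other, exactly on $X$. For fixed $h$ and $i$, make the tuples $u_{h,w,i}$ mutually exclusive:

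- if $\{E\}$ is not closed, give them a common new $E$-value;
- if it is closed, attach an exclusion gadget for their $E$-values at a column of $\mathrm{Act}(E)$.

A $G$-viable set that cuts $w$ contains no tuple $t_{h',w}$. So it contains a companion of every $t_{h,w}$, and the pigeonhole principle gives (i). For (ii), choose companions with different indices for the members of each $h\cap K$, and work forward. ∎

**Lemma 7.** *Suppose $\mathrm{Act}(C)$ is nonempty and does not consist of a single pipe. Let $p,p',n$ be values that occur at most in column $C$. One can add tuples so that the real demands on $p$ and $p'$ can be met together, and those on $n$ can be met, but no $G$-viable set has $n$ together with $p$ or $p'$ in column $C$.*

*Proof.* If $\mathrm{Act}(C)$ has two different columns, attach an exclusion gadget for $p,n$ at one and for $p',n$ at the other.

Otherwise let $\mathrm{Act}(C)=\{E\}$, and add tuples $q_p,q_{p'},q_n$ with the three values in $E$. Use the first case that applies.

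1. *Two minimal non-closed sets $Z,Z'$ omit $E$.* Let $q_n$ agree with $q_p$ exactly on $Z$, and with $q_{p'}$ exactly on $Z'$. Then $q_p,q_{p'}$ agree on the closed set $Z\cap Z'$.
2. *Some non-closed $Z$ has $E\notin Z^+$.* Let $q_p,q_{p'}$ agree exactly on $Z^+$, and let $q_n$ agree with both exactly on $Z$.
3. *Some active arc $E\xrightarrow{C'}E'$ has $\{C'\}$ closed.* Let $q_p,q_{p'}$ agree exactly on $C'$. Attach at $E'$ an exclusion gadget for their common value and $q_n[C']$.
4. *Otherwise,* $E$ is contested, exactly one minimal non-closed set $Z$ omits it, and $E\in Z^+$. As $E$ is not a pipe, some active arc leaves it. All such arcs have one exit $C'$, with $Z=\{C'\}$, and $\mathrm{Act}(C')$ does not consist of a single pipe. Apply the construction to the $C'$-values of the three tuples.

The recursion follows a path of contested columns, so it ends. ∎

#### 4.3.2 The reductions

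**Theorem 4.** *Assume that no cycle passes through a contested column. If some relevant column is not tame, then $\mathrm{Safe}(IC,R_0)$ is co-NP-hard. If some relevant column has matching type, it is NL-hard under constant-depth reductions.*

*Proof.* Let $D$ be the column. We put in $G$ an $R_0$-tuple $f$ and a thread from one of its values to $D$, along a path that shows $D$ to be relevant. Let the thread end with $v$. The tuples that we give the value $v$ in $D$ are called live.

Every $G$-viable set containing $f$ contains the thread and a live tuple. An attack contains no live tuple, since otherwise $f$ and the thread could be added to it. By Lemma 5, it suffices to show that the existence of an attack is hard.

*(T2) fails, or $D$ has matching type.* Add an instance of the domination problem, replacing the $D$-values of its live tuples by $v$. The attacks are its solutions. Apply Proposition 2, and recall that NL is closed under complement.

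*(T1) fails.* Let $D\xrightarrow{C_1}D_1$ and $D\xrightarrow{C_2}D_2$ be different active arcs. Take a live tuple $t_x$ for each variable $x$ of a formula. At $D_1$, attach a clause gadget on the values $t_x[C_1]$ for the positive clauses. At $D_2$, attach one on the values $t_x[C_2]$ for the negative clauses. If $C_1=C_2$ then $D_1\ne D_2$, so the two gadgets never conflict.

A minimal $G$-viable set containing $f$ consists of $f$, its thread, one $t_x$, and a branch in each gadget. So an attack must cut, for each $x$, its value in one of the gadgets.

Make $x$ false iff it is cut in the first gadget. By Lemma 6(i), this satisfies the formula. Conversely, given a satisfying assignment, use Lemma 6(ii) to cut the false variables in the first gadget and the true ones in the second.

*(T3) fails.* Let $D\xrightarrow{C}D'$ be the arc, and let $X$ be a minimal non-closed set omitting $D$. For each literal $\ell$, take a live tuple $t_\ell$ and a tuple $u_\ell$ that agrees with it exactly on $X$. At $D'$, attach a clause gadget on the values $t_\ell[C]$ for all clauses. Make $u_x$ and $u_{\neg x}$ mutually exclusive by the first applicable rule.

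- If $\mathrm{Act}(D)\neq\emptyset$, attach an exclusion gadget for their $D$-values at a column of $\mathrm{Act}(D)$.
- If $C\notin X$, attach one for their $C$-values at $D'$.
- Otherwise $C\in X$ and $C$ is contested. Let them agree exactly on a minimal non-closed set $X'$ omitting $C$. The values $t_\ell[C]$ remain distinct. The tuples $t_\ell$ and $u_{\neg\ell}$ agree on the closed set $X\cap X'$.

For each variable, an attack omits $u_\ell$ for one of its literals $\ell$. It then does not conflict with $t_\ell$, so it must cut $t_\ell[C]$. Make one such literal false for each variable. By Lemma 6(i), this satisfies the formula.

Conversely, given a satisfying assignment, start with a set that cuts the values of the false literals. Consider each true literal $\ell$ in turn. If $t_\ell[C]$ is not yet cut, add $u_\ell$ and its part of the exclusion gadget, if any. When $C\in X$, also add a branch of $t_\ell[C]$ that does not conflict with the current set. The result is an attack.

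*(T4) fails.* Let $X$ be a non-closed set omitting $D$. For each clause, take a live tuple and a tuple $u_o$ for each occurrence $o$ in it, all agreeing exactly on $X$. The attacks are the $G$-viable sets that contain one $u_o$ from each clause. It remains to make opposite occurrences incompatible, and to impose nothing else.

If $\{D\}$ is closed, let $u_o[D]$ be the literal of $o$. At a column of $\mathrm{Act}(D)$, attach an exclusion gadget for each pair of opposite literals.

Otherwise $\mathrm{Act}(D)$ does not consist of a single pipe. Here we reduce from satisfiability with at most three occurrences per variable [20]. We may assume that each variable has one negative occurrence and one or two positive ones. Apply Lemma 7 to the $D$-values of their tuples, with the negative occurrence as $n$. ∎

### 4.4 Cyclic inclusion dependencies

On finite instances, FDs and cyclic INDs can imply further dependencies by counting [7]. So unused INDs can no longer be satisfied by adding harmless tuples. Instead we start from an instance in which every value occurs exactly once in every column. Such an instance satisfies all FDs with nonempty left-hand sides and all unary INDs.

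#### 4.4.1 From graphs to instances

Fix a cycle $D_0\xrightarrow{C_0}\cdots\xrightarrow{C_{m-1}}D_0$. Going round twice if necessary, assume $m\ge2$. Let $\mathcal C$ be its component, and let $\mathcal R$ be the set of relations from which $\mathcal C$ is reachable.

The *skeleton* consists of tuples $p_0,\dots,p_{m-1}$ with $p_i[D_i]=a_i$ and $p_i[C_i]=a_{i+1\bmod m}$. For a knot of kind (K2), we extend it along the additional path. If that path begins with $D_0\xrightarrow{C}D'$, we add a thread from $p_0[C]$ starting at $D'$, and a tuple with the end value in the contested column.

No value is repeated within a column of the skeleton. Each reduction will specify a set $S$ of *shared* values of the skeleton. This set will contain no $a_i$ and none of the values that link the additional tuples.

Fill in the missing values column by column. This extends the skeleton to an instance $M^+$ over $\mathcal R$ in which every value occurs exactly once in every column. Each IND between relations of $\mathcal R$ now defines a bijection. It sends a tuple to its *supplier*, the tuple that provides the required value.

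Let $M$ be the set of tuples reachable from $p_0$ by suppliers inside $\mathcal C$, and put $L=|M|$. The set $M$ includes the skeleton. Every IND inside $\mathcal C$ lies on a closed walk of the relation graph, and the bijections along this walk compose to a permutation. So every tuple of $M$ is reachable from every other in fewer than $L$ supplier steps.

Let $\Gamma$ be a directed graph without loops and with coloured edges. An edge is *plain* if no other edge has its colour and both its ends have in-degree and out-degree one. We require a *test path* of $2L+3$ plain edges, and call its middle edge $e^*$. The instance $r_\Gamma$ has three parts.

- For each edge $e$, it contains a copy $M_e$ of $M$. The value $a_0$ is replaced by the tail of $e$, except in the entry $p_{m-1}[C_{m-1}]$, where it is replaced by the head. A value $b\in S$ becomes $(b,\text{colour of }e)$. Any other value $b$ becomes $(b,e)$.
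- It contains one copy $N$ of $M^+\setminus M$, renamed as for $e^*$.
- In each relation outside $\mathcal R$, it contains the tuple $(b,\dots,b)$ for every value $b$ used above.

The constant tuples have no conflicts and are consistent by themselves. So they are in every repair, and they satisfy all INDs leaving $\mathcal R$.

Choose an $R_0$-tuple of $M^+$ from which $M$ is reachable by suppliers. Let $f$ be its copy in $N\cup M_{e^*}$.

An edge $e$ is *on* in a repair if the repair contains the copy of $p_0$ in $M_e$. We measure distance between edges by calling them adjacent if they share an end or a colour.

**Lemma 8.** *Let $s$ be a repair of $r_\Gamma$.*

1. *If $e$ is on, then $s$ contains the copy of the skeleton in $M_e$, and some edge leaving the head of $e$ is on.*
2. *If $s$ contains a tuple of $M_e$, some edge within distance $L$ of $e$ is on.*
3. *Conflicts occur only between copies $M_e$ and $M_{e'}$ of different edges with the same tail, head or colour. If vertex-disjoint simple cycles repeat no colour, their copies and the constant tuples form a consistent set.*
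4. *If the whole test path is on, then $f\in s$. If $f\in s$, then some edge of the test path is on.*

*Proof.* (1) The linking values other than $a_0$ occur only in $M_e$, so the copy of $p_0$ forces the rest of the skeleton. The copy of $p_{m-1}$ requires the head of $e$ in column $D_0$. Only copies of $p_0$ at edges leaving that vertex provide it.

(2) Consider an IND inside $\mathcal C$. The value required by a copy of a tuple $u$ can be provided only by a copy of the supplier of $u$, at the same or an adjacent edge. Now follow a supplier path from $u$ to $p_0$.

(3) Tuples over $\mathcal R$ that agree in some column are copies of the same tuple of $M^+$. This gives the first claim. In the union of the copies along the cycles, each value occurs once in each column in which its original occurs in $M$, and in no other column. This gives the second.

(4) Along the test path, suppliers are unique. Each supplier step either stays in a copy or moves to a neighbouring one, and it does so in the same way at every edge.

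Suppose the whole path is on. Starting from suitable copies of $p_0$, we reach every tuple of the copies at $e^*$ and at its predecessor. These tuples, together with $N$ and the constant tuples, provide all values required by $N$. By maximality $N\subseteq s$, so $f\in s$.

Conversely, if $f\in s$, suppliers lead from $f$ into one of these two copies. Now apply (2). ∎

#### 4.4.2 Cycles

**Theorem 5.** *If the demand graph has a cycle, then $\mathrm{Safe}(IC,R_0)$ is NL-hard under constant-depth reductions. If a cycle passes through a contested column and there is no knot, it is co-NP-hard.*

*Proof.* For the first claim, let $S=\emptyset$ and give all edges different colours. Given an acyclic graph with vertices $y\ne z$, obtain $\Gamma$ by adding a return path from $z$ to $y$ that contains the test path.

By Lemma 8(1), if any edge is on, then some cycle is on. This cycle contains the return path. So if $z$ is unreachable from $y$, no repair contains $f$.

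If $z$ is reachable, a repair without $f$ has no edge on. By Lemma 8(2), it has no tuple of any copy. A cycle could then be added to it, which is impossible. Thus $f$ is safe iff $z$ is reachable from $y$.

For the second claim, number the cycle so that some non-closed set $X$ omits $D_{m-1}$. As (K1) fails, $C_{m-1}\in X$. Let $S$ consist of the values of $p_{m-1}$ on $X\setminus\{C_{m-1}\}$, and colour each edge by its head.

Copies of $p_{m-1}$ at edges with the same head agree exactly on $X$. So the edges that are on have different heads. Each such head is also the tail of an edge that is on. By counting, these edges form vertex-disjoint simple cycles.

Take the bipartite graph built from a formula in Case 1 of Proposition 2. Replace each dead edge by two opposite arcs, and direct each live edge from the literal to the occurrence. Add a vertex $y$ with arcs to all literals, a vertex $z$ with arcs from all occurrences, and a return arc from $z$ to $y$.

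Cycles that avoid the return arc use only dead edges. They have even length, so their vertices can be matched by dead edges. Every cycle through the return arc uses a live edge, and every live edge lies on such a cycle of length four. The formula is therefore satisfiable iff

> $(**)$ some family of vertex-disjoint simple cycles avoids the return arc and shares a vertex with every cycle through it.

Obtain $\Gamma$ by subdividing every arc into $2L+5$ edges, with the test path inside the return arc.

If $(**)$ holds, extend the copies along the family to a repair. No cycle through the return arc is on, so this repair omits $f$.

Conversely, let a repair $s$ omit $f$. The cycles that are on avoid the return arc. Suppose that a simple cycle $Q$ through the return arc is disjoint from them. A tuple of $s$ that conflicts with a copy along $Q$ lies at an edge incident with an original vertex of $Q$. By Lemma 8(2), a subdivided arc at that vertex is on, contrary to disjointness. So the copies along $Q$ can be added to $s$, a contradiction. Hence $(**)$ holds. ∎

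#### 4.4.3 Knots

**Theorem 6.** *If there is a knot, then $\mathrm{Safe}(IC,R_0)$ is $\Pi^p_2$-hard.*

*Proof.* In case (K1), let $t=p_0$, and let $X$ be a non-closed set omitting $D_0$ and $C_0$. In case (K2), let $t$ be the last additional tuple of the skeleton, and let $X$ be a non-closed set omitting the contested column.

Let $S$ consist of the values of $t$ on $X$. Copies of $t$ at disjoint edges of the same colour agree exactly on $X$. So two such edges are never both on.

Consider a sentence $\forall\bar p\,\exists\bar q\,\psi$, where $\psi$ is in conjunctive normal form with $n$ clauses. The *main part* of $\Gamma$ has vertices $y_0,\dots,y_n$. For each occurrence in clause $j$, it has a path from $y_{j-1}$ to $y_j$. It also has a return path from $y_n$ to $y_0$ that contains the test path. Outside the main part, $\Gamma$ has a separate cycle $O_\ell$ for each literal $\ell$ of a universal variable.

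The following pairs are declared *incompatible*:

- the paths of two opposite occurrences;
- the cycle $O_\ell$ and the path of an occurrence of $\neg\ell$;
- the cycles $O_p$ and $O_{\neg p}$.

For each incompatible pair, choose one edge on each member, and give these two edges a new common colour. All other edges have colours of their own. Make the paths and cycles long enough that the chosen edges lie more than $L+2$ edges from each other and from the $y_j$.

By Lemma 8(1), if one edge of $O_\ell$ is on, all its edges are. If a main edge is on, then so are the return path and a whole occurrence path for each clause. By Lemma 8(4), a repair contains $f$ iff some main edge is on.

*Suppose the sentence is false.* Let $\alpha$ be an assignment to $\bar p$ with no satisfying extension. By Lemma 8(3), the copies along the cycles $O_\ell$ with $\ell$ true under $\alpha$ extend to a repair. If it contained $f$, the occurrence paths that are on would give a satisfying extension of $\alpha$. So $f$ is unsafe.

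*Suppose the sentence is true,* and let $s$ be a repair without $f$. No main edge is on. Choose an assignment to $\bar p$ that makes $\ell$ true whenever $O_\ell$ is on, and extend it to satisfy $\psi$. Select one true occurrence per clause. Their paths and the return path form a simple cycle $Q$ that repeats no colour.

Suppose a tuple of $s\cap M_{e'}$ conflicts with a tuple of $M_e$, where $e$ is on $Q$. Then $e'$ shares a vertex $y_j$ or a colour with $e$. Every edge within distance $L$ of $e'$ is either a main edge or lies on a cycle $O_\ell$ that is incompatible with a selected occurrence. In the latter case $\ell$ is false, so $O_\ell$ is not on.

Thus no edge within distance $L$ of $e'$ is on, contrary to Lemma 8(2). The copies along $Q$ can therefore be added to $s$, contradicting maximality. So $f$ is safe. ∎

### 4.5 Arbitrary FDs and unary INDs

*Proof of Theorem 1.* Part 1 follows from Theorem 6. In part 2, membership follows from Theorem 3. Hardness follows from Theorem 5 if a cycle passes through a contested column, and from Theorem 4 otherwise. Part 3 follows from Theorem 2 and the NL-hardness claims of Theorems 4 and 5.

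In each reduction, the equalities between the entries of $f$ do not depend on the input. So values can be renamed to make $f$ fixed.

Finally, a non-closed set omitting given columns exists iff the left-hand side of some nontrivial FD in $F$ omits them. Every member of $\mathcal M(Z)$ is the union of $Z$ and a left-hand side. All our conditions can therefore be checked by polynomially many closure and reachability computations. ∎

**Corollary 1.** *Let $IC$ consist of FDs with nonempty left-hand sides and unary INDs, over any schema.*

1. *If there is no knot, consistent answers to every first-order query are in co-NP. Otherwise they are $\Pi^p_2$-complete for some ground atom.*
2. *If every relation falls under part 3 of Theorem 1, the intersection of all repairs can be computed in polynomial time. Otherwise computing it is co-NP-hard.*

*Proof.* The proof of Theorem 3 does not use $R_0$. If there is a knot, apply Theorem 6 with $R_0$ in its component. The second claim follows directly from Theorem 1. ∎

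Theorem 1 also classifies consistent answers to projections on a single column $D$. Add a unary relation $P$ with an IND into $D$, and insert the tuple $P(v)$. Then $v$ is a consistent answer iff $P(v)$ is safe.

## 5 Related work

Repairs and consistent answers were introduced in [2]. The closest work is [5], which supplies the setting and the first tractable and intractable cases. Two of our constructions develop ideas from it. Case 1 of Proposition 2 uses its problem of finding a maximal matching that avoids prescribed edges. Theorem 6 uses its device of chaining clauses around a cyclic IND. There the device is applied to a schema chosen for the purpose; Lemma 8 makes it work in every schema with a knot.

Afrati and Kolaitis [1], ten Cate, Fontaine and Kolaitis [3], and Marconi and Rosati [18] determine worst-case complexities for many classes of dependencies. Mahmood, Virtema, Barlag and Ngonga Ngomo [17] study our problem under the name $\forall$-REP. They relate it to skeptical acceptance in argumentation and show $\Pi^p_2$-completeness for a fixed set of FDs and INDs.

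Among classifications of individual problems, Koutris and Wijsen treat self-join-free conjunctive queries under primary keys [13], and first-order rewritability under multiple keys [14]. Hannula and Wijsen [12] characterize first-order rewritability for such queries under primary keys and unary foreign keys, with repairs that may insert tuples. These papers allow richer queries than ours, but narrower constraints. Hannula and Hella [11] classify membership in the unique repair under unary INDs on one relation as trivial, NL-complete or P-complete. The first reduction of Theorem 5 extends their reduction from reachability.

Several tools have earlier sources. The demand graph is a variant of the dependency graphs on positions used in [12]. Definition 3 is in the style of the FD simplifications of Livshits, Kimelfeld and Roy [16]. The encoding of triples in Proposition 2 is a fact-wise reduction of the kind used in [8, 16]. Matching also arises in consistent answers to queries with self-joins [9]. Completing the skeleton to $M^+$ is the familiar completion of a graph immersion to a finite cover [19].

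## 6 Conclusions and future work

We have determined when a tuple can be efficiently recognized as surviving every repair by deletions, for all sets of FDs with nonempty left-hand sides and unary INDs. The tractable cases go beyond one key per relation, and in some of them the interaction of the constraints is a flow problem. Unless the polynomial hierarchy collapses, its second level is reached exactly when the demand graph has a knot.

Several questions remain. Disjunctions of atoms require several demands to be blocked at once, and their flow problems may compete for tuples. Acyclic foreign keys with overlapping composite columns are not covered, since their demands are no longer single values. Finally, the PTIME cases could be divided further, according to whether they are complete for NL, equivalent to bipartite matching, or complete for PTIME.

## References

1. F. Afrati and P. Kolaitis. Repair checking in inconsistent databases: algorithms and complexity. *ICDT*, 2009.
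2. M. Arenas, L. Bertossi and J. Chomicki. Consistent query answers in inconsistent databases. *PODS*, 1999.
3. B. ten Cate, G. Fontaine and P. Kolaitis. On the data complexity of consistent query answering. *ICDT*, 2012.
4. A. Chandra, L. Stockmeyer and U. Vishkin. Constant depth reducibility. *SIAM J. Comput.* 13, 1984.
5. J. Chomicki and J. Marcinkowski. Minimal-change integrity maintenance using tuple deletions. arXiv:cs/0212004, 2002.
6. C. Colbourn. The complexity of completing partial Latin squares. *Discrete Appl. Math.* 8, 1984.
7. S. Cosmadakis, P. Kanellakis and M. Vardi. Polynomial-time implication problems for unary inclusion dependencies. *J. ACM* 37, 1990.
8. R. Fagin, B. Kimelfeld and P. Kolaitis. Dichotomies in the complexity of preferred repairs. *PODS*, 2015.
9. D. Figueira, A. Padmanabha, L. Segoufin and C. Sirangelo. A simple algorithm for consistent query answering under primary keys. *ICDT*, 2023.
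10. M. Garey and D. Johnson. *Computers and Intractability*. Freeman, 1979.
11. M. Hannula and L. Hella. Complexity thresholds in inclusion logic. arXiv:1903.10706, 2019.
12. M. Hannula and J. Wijsen. A dichotomy in consistent query answering for primary keys and unary foreign keys. *PODS*, 2022.
13. P. Koutris and J. Wijsen. Consistent query answering for self-join-free conjunctive queries under primary key constraints. *ACM Trans. Database Syst.* 42, 2017.
14. P. Koutris and J. Wijsen. First-order rewritability in consistent query answering with respect to multiple keys. *PODS*, 2020.
15. D. Lembo, M. Lenzerini, R. Rosati, M. Ruzzi and D. F. Savo. Inconsistency-tolerant semantics for description logics. *RR*, 2010.
16. E. Livshits, B. Kimelfeld and S. Roy. Computing optimal repairs for functional dependencies. *ACM Trans. Database Syst.* 45, 2020.
17. Y. Mahmood, J. Virtema, T. Barlag and A.-C. Ngonga Ngomo. Inconsistent databases and argumentation frameworks with collective attacks. arXiv:2605.03954, 2026.
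18. L. Marconi and R. Rosati. Consistent query answering for existential rules with closed predicates. arXiv:2401.05743, 2024.
19. J. Stallings. Topology of finite graphs. *Invent. Math.* 71, 1983.
20. C. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.* 8, 1984.
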